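# Finite-sample distribution of the principal components estimator of spherical factor models with many weak factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Onatski (2006) proved that the principal components estimator is inconsistent but asymptotically normal in a model with i.i.d. Gaussian idiosyncratic terms and a fixed number of weak factors of distinct strengths. This paper replaces that limit theorem by explicit formulae for the joint density of the estimated factors, loadings and eigenvalues. The number of factors $k$ may grow in proportion to the sample size $T$, and the strengths may coincide or diverge. The first formula is an elementary function times a polynomial. Its total variation error is exponentially small in $T$ for all $k$ up to a small fixed fraction of $T$. The second uses the square root of a determinant built from Laguerre polynomials and has error $O((k/T)^{3/2})$. The third is elementary and has error $O(k^{5/2}/T^{3/2})$. We also bound the relative errors of the formulae, uniformly over a region that includes large deviations. The normal limit is the Laplace approximation to the third formula.

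## 1 Introduction

Principal components are the standard tool for extracting factors from large macroeconomic and financial panels. When the factors dominate the idiosyncratic terms, the estimator is consistent and asymptotically normal (Bai (2003)). It is inconsistent when the factors are weak, in the sense that their cumulative effects stay bounded while the dimension $n$ and the sample size $T$ grow proportionally. This paper studies the finite-sample distribution of the estimator in a framework that allows both kinds of factors.

The starting point is Theorem 1 of Onatski (2006). For the model $X=LF'+\varepsilon$ with i.i.d. Gaussian $\varepsilon$, he writes the estimator of the $q$ factors above the detection threshold as

$$\hat F=FQ+F^{\perp} \tag{1}$$

and shows that $Q$, centered at an explicit diagonal matrix and multiplied by $\sqrt T$, has a Gaussian limit. The number of factors is fixed, their strengths are distinct, and no rate is given.

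We give three formulae for the density of the whole estimator, and hence for the joint density of $Q$, its analog for the loadings, and the eigenvalues. Up to constants, their errors are at most the following.

| Formula | Total variation error | Error vanishes for | Error in the log-density |
|---|---|---|---|
| polynomial | $e^{-T/C}$ | $k\le T/C$ | $e^{-T/C}$ |
| determinantal | $(k/T)^{3/2}$ | $k=o(T)$ | $k^2/T$ |
| elementary | $k^{5/2}/T^{3/2}$ | $k=o(T^{3/5})$ | $k^3/T$ |

A joint normal approximation should not be expected in these ranges. Even a $k\times k$ Wishart matrix with $T$ degrees of freedom is close to its normal approximation in total variation only for $k=o(T^{1/3})$ (Jiang and Li (2015), Bubeck et al. (2016)).

The literature has extended Onatski's theorem, and the related results of Paul (2007), in several directions. For a fixed number of factors, Onatski (2012) allows correlated noise, and Benaych-Georges and Nadakuditi (2012) find first-order limits for general noise spectra. Bao, Ding and Wang (2021) and Bao et al. (2022) obtain limit distributions under non-Gaussian noise. Bao and Wang (2022) and Bao, Wang and Zhu (2026) treat eigenvectors of Gaussian ensembles at the threshold. For growing rank, Shmalo (2026) gives first-order limits. Xia (2021) proves a normal approximation for one scalar statistic when $k=o(T^{1/3})$ and the estimator is consistent. Edgeworth corrections are known for spiked eigenvalues (Yang and Johnstone (2018), Wei, Hu and Bai (2025)) and for single eigenvector entries (Xie and Zhang (2024)). Biroli and Guionnet (2020) find logarithmic large deviation rates for the top eigenvalue and eigenvector overlap in rank one. To our knowledge, no earlier result approximates the joint law of the estimator for a growing number of weak factors.

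Several ideas in the proofs come from elsewhere. The exact density from which we start is a formula of Kac–Rice type, as in Ben Arous et al. (2019). Dropping its ordering constraint is the Euler characteristic method, which Kuriki and Takemura (2008) and Takayama et al. (2020) apply to the largest eigenvalue. For $q=1$ our first formula is essentially the integrand of that method. The averages of characteristic polynomials are evaluated by dualities of the kind found by Brézin and Hikami (2000) and Desrosiers (2009). Loop equations, and the agreement of real and complex ensembles at leading order, are familiar from Johansson (1998). Diffusions are used to bound matrix norms in Guionnet and Shlyakhtenko (2009). The improvement from $T^{-1}$ to $T^{-3/2}$ on normalizing a density approximation is classical (Durbin (1980)).

The main new step is a comparison between a real and a complex average of many characteristic polynomials of a noncentral matrix. It is accurate enough to control total variation for all $k=o(T)$.

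Section 2 states the results, and Section 3 describes some implications. Section 4 contains the main proofs, and Section 5 concludes. Four auxiliary lemmas are proved in the Appendix.

## 2 Model, assumptions, and main results

Consider the model

$$X=LF'+\varepsilon, \tag{2}$$

where $X$ is $n\times T$, $L$ is $n\times k$ and $F$ is $T\times k$.

**Assumption 1:** *$L$ and $F$ are non-random, and the entries of $\varepsilon$ are i.i.d. $N(0,1)$.*

A general noise variance is handled by rescaling, and random factors are treated in Section 3. Put $c=n/T$ and $S=LF'/\sqrt T$. Let $d_1\ge\dots\ge d_k$ be the $k$ largest squared singular values of $S$, and put $d_{k+1}=0$. Under the usual normalization these are the diagonal entries of $L'L$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Fix $1\le q\le k$ with $q<\min(n,T)$, and put
$$\nu=|T-n|,\qquad N=\min(n,T)-q.$$
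Let $\mu_1\ge\mu_2\ge\cdots$ be the squared singular values of $X/\sqrt T$. Let $\hat U$ and $\hat V$ contain its first $q$ left and right singular vectors, with the common sign of each pair chosen by a fair coin. With $\mu=\operatorname{diag}(\mu_1,\dots,\mu_q)$, the estimators are
$$\hat F=\sqrt T\,\hat V,\qquad \hat L=\hat U\mu^{1/2},\qquad \hat S=\hat U\mu^{1/2}\hat V'.$$
Let $p$ be the density of $W=(\hat U,\hat V,\mu)$ with respect to the uniform probability measures for $\hat U$ and $\hat V$ and Lebesgue measure on $\{\mu_1>\dots>\mu_q>0\}$. We use the version given by Lemma 1 below.

The formulae involve two sets of functions of $W$. First, let $r_1\ge\dots\ge r_N$ be the $N$ largest squared singular values of $(I-\hat U\hat U')S(I-\hat V\hat V')$, the part of the signal that the estimator misses. At most $k$ of them are non-zero. Put
$$\omega(z)=\prod_{l=1}^N(z-r_l).$$
Second, let $m(x)=(x+1)(x+c)/x$, which increases on $[\sqrt c,\infty)$. When $\mu_i>m(\sqrt c)$, let $\hat d_i>\sqrt c$ solve $m(\hat d_i)=\mu_i$.

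The three approximations to $p$ are $p_a=p_0P_a$, $a=1,2,3$. Their common factor is

$$p_0=\gamma\prod_{i\le q}\mu_i^{(\nu-1)/2}\prod_{i<j\le q}(\mu_i-\mu_j)\,\exp\Big\{\frac T2\Big(\sum_l r_l-\|\hat S-S\|_F^2\Big)\Big\}, \tag{3}$$

where
$$\gamma=\frac{\pi^{q/2}(T/2)^{q(n+T-q)/2}}{\prod_{j=0}^{q-1}\Gamma\big(\frac{n-j}2\big)\Gamma\big(\frac{T-j}2\big)}.$$

To define $P_1$, let
$$\mathcal B_z=z\partial_z^2+(\nu+1)\partial_z,\qquad \mathcal A=\sum_{i\le q}\mathcal B_{z_i}+4\sum_{i<j\le q}\frac{z_i\partial_{z_i}-z_j\partial_{z_j}}{z_i-z_j}.$$
The operator $\mathcal A$ lowers the degree of a symmetric polynomial, so the exponential below is a finite sum:

$$P_1=\Big[e^{-\mathcal A/T}\,\omega(z_1)\cdots\omega(z_q)\Big]_{z_i=\mu_i}. \tag{4}$$

Next, let $\Lambda_j(z)=e^{-\mathcal B_z/T}z^j=(-T)^{-j}j!\,L_j^{(\nu)}(Tz)$ be the monic Laguerre polynomials. Let $\psi_b$ be obtained from $z^b\omega(z)$ by replacing each power $z^j$ by $\Lambda_j(z)$. Let $H$ be the $2q\times2q$ matrix whose row $2i-1$ lists $\psi_0,\dots,\psi_{2q-1}$ at $\mu_i$, and whose row $2i$ lists their derivatives at $\mu_i$. Then

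$$P_2=\frac{\sqrt{\det H}}{\prod_{i<j\le q}(\mu_i-\mu_j)^2}\prod_{i\le q}\Big(1-\frac c{\hat d_i^2}\Big)^{1/2}. \tag{5}$$

Finally,

$$P_3=\prod_{i\le q}\frac{e^{n/\hat d_i}\,\omega(\hat d_i)\,(1-c/\hat d_i^2)^{1/2}}{\big(1+\min(c,1)/\hat d_i\big)^{\nu}}\ \prod_{i,j\le q}\Big(1-\frac c{\hat d_i\hat d_j}\Big)^{-1}. \tag{6}$$

The remaining assumptions involve a constant $\kappa\in(0,1)$ and a level $d_*$ above the threshold $\sqrt c$.

**Assumption 2:** *$\kappa\le c\le1/\kappa$ and $\sqrt c+2\kappa\le d_*\le1/\kappa$.*

**Assumption 3:** *$d_q\ge d_*+2\kappa$ and $d_{q+1}\le d_*-2\kappa$.*

The first $q$ strengths may be equal, arbitrarily close, or arbitrarily large. The others may lie below, at, or above the threshold. In the setting of Onatski's Theorem 1 i) with non-random factors, both assumptions hold for large $T$ with suitable $\kappa$ and $d_*$.

Define
$$\Omega=\{\mu_q>m(d_*+\kappa),\ r_1<d_*-\kappa\},\qquad \Omega_0=\Omega\cap\{\|\hat S-S\|^2<4m(d_*+\kappa)\}.$$
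Let $\mathbb P$ be the law of $W$, and let $\mathbb P_a$ be the probability law with density proportional to $p_a1_{\Omega_0}$. From now on, $C$ denotes positive constants that depend only on $\kappa$.

**Theorem 1:** *There is a constant $C$ such that, under Assumptions 1, 2 and 3 and for $k\le T/C$, the laws $\mathbb P_a$ are well defined and*

*i)* $d_{TV}(\mathbb P,\mathbb P_1)\le Ce^{-T/C}$,

*ii)* $d_{TV}(\mathbb P,\mathbb P_2)\le Ck\sqrt q\,/\,T^{3/2}$,

*iii)* $d_{TV}(\mathbb P,\mathbb P_3)\le Ck^2\sqrt q\,/\,T^{3/2}$.

The next theorem bounds relative errors. It places no restriction on the strengths.

**Theorem 2:** *There is a constant $C$ such that, under Assumptions 1 and 2 and for $k\le T/C$, the functions $p,p_1,p_2,p_3$ are positive on $\Omega$, and at every point of $\Omega$*
$$\Big|\log\frac p{p_1}\Big|\le Ce^{-T/C},\qquad \Big|\log\frac p{p_2}\Big|\le\frac{Cqk}T,\qquad \Big|\log\frac p{p_3}\Big|\le\frac{Cqk^2}T.$$

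For fixed $k$, the elementary formula therefore gives the probability of every event in $\Omega$, however unlikely, up to a factor $1+O(1/T)$.

The polynomial formula also satisfies a bound with explicit constants, for all $n$, $T$ and $k$.

**Theorem 3:** *Let Assumption 1 hold, let $z>0$, and let $\mathcal N$ be the number of eigenvalues of $X'X/T$ above $z$. Then*
$$\int\big|p-p_11_{\{\mu_q>z\}}\big|\le\binom{\min(n,T)}{q}\Pr(\mathcal N\ne q).$$
*If $q=k$, $z=(1+\sqrt c+t)^2$ with $t>0$, and $d_k\ge4z$, then $\Pr(\mathcal N\neq q)\le e^{-Tt^2/2}$.*

We now return to representation (1). Suppose that $F'F/T=I_k$, $L'L=D=\operatorname{diag}(d_1,\dots,d_k)>0$ and $k+q\le\min(n,T)$. Put $Q=F'\hat F/T$ and $R=D^{-1/2}L'\hat U$. The non-zero $r_l$ are the non-zero eigenvalues of $D^{1/2}(I-RR')D^{1/2}(I-QQ')$, and
$$\|\hat S-S\|_F^2=\operatorname{tr}D+\operatorname{tr}\mu-2\operatorname{tr}(D^{1/2}R\mu^{1/2}Q').$$
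For a $k\times q$ matrix $A$ with $\|A\|<1$, put
$$b_n(A)=\frac{\Gamma_q(n/2)}{\pi^{kq/2}\,\Gamma_q((n-k)/2)}\det(I_q-A'A)^{(n-k-q-1)/2},$$
where $\Gamma_q$ is the multivariate gamma function.

**Corollary 1:** *Given $(Q,R,\mu)$, the matrix $F^\perp$ in (1) is uniformly distributed subject to $F'F^\perp=0$ and $F^{\perp\prime}F^\perp=T(I_q-Q'Q)$. Theorems 1, 2 and 3 hold for the Lebesgue density of $(Q,R,\mu)$, with each $p_a$ multiplied by $b_T(Q)b_n(R)$.*

For fixed $k$, the exponential part of the elementary formula for $(Q,R,\mu)$ is $e^{-T\mathcal I}$, where

$$\begin{aligned}2\mathcal I={}&\|\hat S-S\|_F^2-\sum_lr_l-\log\det(I-Q'Q)-c\log\det(I-R'R)\\&-\sum_{i\le q}\Big[\frac{2c}{\hat d_i}+(1+c)\log\hat d_i+(1-c)\log\frac{\hat d_i+1}{\hat d_i+c}\Big].\end{aligned} \tag{7}$$

Let $w_0$ be the point at which $\mu_i=m(d_i)$ and $Q$ and $R$ are diagonal, with entries
$$Q_i^0=\sqrt{\frac{d_i^2-c}{d_i(d_i+1)}},\qquad R_i^0=\sqrt{\frac{d_i^2-c}{d_i(d_i+c)}}.$$

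**Corollary 2:** *Let $k$ and $q$ be fixed and $T\to\infty$. Suppose that $c$ and $D$ converge to finite limits satisfying $c>0$ and $d_1>\dots>d_q>\max(\sqrt c,d_{q+1})$. Choose the signs so that $Q_{ii}>0$. Then the Hessian $J$ of $\mathcal I$ at $w_0$ has a positive definite limit, and the law of $\sqrt T\big((Q,R,\mu)-w_0\big)$ is within $O(T^{-1/2})$ of $N(0,J^{-1})$ in total variation.*

Thus Onatski's normal limit for non-random factors is what remains of Theorem 1 when $k$ is fixed and (7) is replaced by its quadratic approximation.

## 3 Econometric implications

Theorem 1 is uniform in $S$, so it extends to random factors by conditioning.

**Proposition 1:** *Let $F$ be random, let $\xi$ be any other random element, and let $(F,\xi)$ be independent of the Gaussian matrix $\varepsilon$. Suppose that Assumption 2 holds and $k\le T/C$. Given $(F,\xi)$, draw $W^*$ from $\mathbb P_a$, or arbitrarily if Assumption 3 fails. The total variation distance between the laws of $(W,F,\xi)$ and $(W^*,F,\xi)$ is at most the corresponding bound of Theorem 1 plus the probability that Assumption 3 fails.*

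For example, $\xi$ may contain the observed regressors and errors of a diffusion index regression. The proposition then approximates the joint law of its estimated coefficients, test statistics and forecasts. Under Onatski's assumptions on random factors, the additional probability tends to zero.

The one-factor case is particularly simple. For $k=q=1$, put $r=d_1(1-Q^2)(1-R^2)$. The exponentially accurate formula for the density of $(Q,R,\mu)$ is
$$\begin{aligned}&\frac{(T/2)^{(n+T-1)/2}}{\sqrt\pi\,\Gamma(\frac{n-1}2)\Gamma(\frac{T-1}2)}\,(1-Q^2)^{\frac{T-3}2}(1-R^2)^{\frac{n-3}2}\mu^{\frac{\nu-1}2}\\&\qquad\times\exp\Big\{\frac T2\big(r-d_1-\mu+2\sqrt{d_1\mu}\,QR\big)\Big\}\big[\Lambda_N(\mu)-r\Lambda_{N-1}(\mu)\big].\end{aligned}$$

## 4 The proofs

We prove Theorems 3, 2 and 1 in that order, and then the corollaries and Proposition 1.

A *noise matrix* has i.i.d. centered Gaussian entries with $\mathrm E|Z_{ab}|^2=1/T$. The entries are real when $\beta=1$ and circularly symmetric complex when $\beta=2$, and $\mathrm E_\beta$ is the corresponding expectation. For a rectangular matrix $A$ we write
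$$\tilde A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}.$$
Lipschitz constants of functions of matrices refer to $\|\cdot\|_F$. We use three standard facts (see Bhatia (1997) and Bakry, Gentil and Ledoux (2014)).

- **(F1)** If $f:\mathbb R\to\mathbb C$ is $\lambda$-Lipschitz, so is $A\mapsto f(A)$ on Hermitian matrices. The vector of ordered singular values is a $1$-Lipschitz function of a matrix.
- **(F2)** If $f$ is a real $\lambda$-Lipschitz function of a noise matrix, then $\mathrm Ee^{t(f-\mathrm Ef)}\le e^{t^2\lambda^2/(2T)}$.
- **(F3)** Under a density $e^{-\mathcal V}$ with $\nabla^2\mathcal V\ge T/2$, a $\lambda$-Lipschitz function has variance at most $C\lambda^2/T$.

### 4.1 Proof of Theorem 3

Let $Y=M+Z$ be $(n-q)\times(T-q)$, where $M$ is diagonal with entries $\sqrt{r_l}$ and $Z$ is a noise matrix. Let $y_1\ge\dots\ge y_N$ be the singular values of $Y$, and put
$$\Pi=\prod_{i\le q}\prod_{j\le N}(\mu_i-y_j^2).$$
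In expectations involving $\Pi$, the values of $\mu_i$ and $r_l$ are held fixed.

**Lemma 1:** *We have $p=p_0\,\mathrm E_1\big[\Pi\,1_{\{y_1^2<\mu_q\}}\big]$. With $\mathcal N$ as in Theorem 3,*
$$\int_{\mu_q>z}p_0\,\mathrm E_1|\Pi|=\mathrm E\binom{\mathcal N}q.$$

**Lemma 2:** *We have $\mathrm E_1\Pi=P_1$ and $\mathrm E_2\Pi^2=\det H/\prod_{i<j\le q}(\mu_i-\mu_j)^4$. In particular, $\det H>0$.*

The two lemmas give
$$\int_{\mu_q>z}|p-p_1|\le\int_{\mu_q>z}p_0\,\mathrm E_1\big[|\Pi|1_{\{y_1^2\ge\mu_q\}}\big]=\mathrm E\binom{\mathcal N}q-\Pr(\mathcal N\ge q).$$
Adding $\int_{\mu_q\le z}p=\Pr(\mathcal N<q)$, we obtain the bound $\mathrm E\big|\binom{\mathcal N}q-1\big|$. This implies the first statement.

In the situation of the second statement, Weyl's inequality gives $\mathcal N=k$ whenever $\|\varepsilon\|/\sqrt T<\sqrt z$. The complementary event has probability at most $e^{-Tt^2/2}$ (Davidson and Szarek (2001), Theorem II.13). □

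### 4.2 Proof of Theorem 2

The proof has four steps.

*a) Replace $\Pi$ by a smooth positive weight, at an exponentially small relative cost.*

*b) Derive an equation for the mean resolvent under the weighted law, for $\beta=1$ and $\beta=2$.*

*c) Solve the equation to first order, and compare the two solutions with each other.*

*d) Convert these estimates into bounds on the derivatives of the log-densities, and integrate.*

Throughout, $k/T$ is smaller than a sufficiently small constant depending on $\kappa$.

Put $\rho_t=\sqrt{m(d_*+t\kappa)}$ for $|t|\le1$. For the finitely many values of $t$ used below, these numbers are bounded. They are separated from each other and from $1+\sqrt c$ by at least $1/C$.

For complex $s$ with $|s|>1+\sqrt c$, let $x=x(s)$ be the root of $m(x)=s^2$ of larger modulus. The two roots have product $c$, and $|s|^2\le m(|x|)$. Hence $x$ is even and analytic, and

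$$|x|\ge d_*+t\kappa\ \text{ for }|s|\ge\rho_t,\qquad x=s^2+O(1),\qquad \frac{dx}{ds}=\frac{2sx^2}{x^2-c}. \tag{8}$$

**Lemma 3:** *Let $Z$ be a real or complex noise matrix of size $(n-j)\times(T-j)$, where $0\le j\le k$. Let $A=U\Theta V'$, where $U$ and $V$ are real with $k$ orthonormal columns and $\Theta=\operatorname{diag}(\theta_i)$ is real. Put $\mathcal U=\operatorname{diag}(U,V)$ and*
$$K_0(s)=\begin{pmatrix}\frac{x+c}sI_k&-\Theta\\-\Theta&\frac{x+1}sI_k\end{pmatrix}.$$
*For each $\eta>0$ there is $C_\eta$, depending only on $\eta$ and $\kappa$, with the following property. If $k\le T/C_\eta$, then with probability at least $1-C_\eta e^{-T/C_\eta}$ we have $\|Z\|\le\rho_{-1}$, and for every $\rho_{-3/4}\le|s|\le1/\eta$ there is a matrix $K(s)$ with $\|K(s)-K_0(s)\|\le\eta$ such that:*

*i) $K(s)$ is invertible if and only if $s-\tilde A-\tilde Z$ is, and then $K(s)^{-1}=\mathcal U'(s-\tilde A-\tilde Z)^{-1}\mathcal U$;*

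*ii) for $s>0$, $K(s)$ is Hermitian, and its number of negative eigenvalues equals the number of singular values of $A+Z$ above $s$.*

The matrix $K_0$ is a direct sum of $2\times2$ blocks with determinants $x-\theta_i^2$ and inverses

$$\frac1{x-\theta_i^2}\begin{pmatrix}(x+1)/s&\theta_i\\\theta_i&(x+c)/s\end{pmatrix}. \tag{9}$$

For $s>0$ the blocks have positive diagonals. The lemma therefore gives a **counting rule**: if $s>0$ is in the stated range and $\|K_0(s)^{-1}\|<1/\eta$, then $s$ is not a singular value of $A+Z$, and exactly $\#\{i:\theta_i^2>x(s)\}$ singular values exceed it.

**Step a).** Let $\mathcal O$ be the convex set of real vectors $(s_1,\dots,s_q,\tau_1,\dots,\tau_k)$ with $s_i>\rho_1$ and $\tau_l^2<d_*-\kappa$. A point of $\Omega$ gives a point of $\mathcal O$ through $s_i=\sqrt{\mu_i}$ and $\tau_l=\sqrt{r_l}$. We let $M$ have diagonal $(\tau_1,\dots,\tau_k,0,\dots)$ and write $x_i=x(s_i)=\hat d_i$.

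Choose a smooth even function $\chi$ with values in $[0,1]$, equal to one for $|y|\le\rho_{-1/2}$ and to zero for $|y|\ge\rho_{-1/4}$, with first and second derivatives bounded by $C$. Define
$$\ell(s,y)=\log\Big(1-\frac{(2\chi(y)-1)y^2}{s^2}\Big),\qquad h(Y)=\sum_{i\le q}\sum_{j\le N}\ell(s_i,y_j).$$
Then $|\Pi|\le e^{h}\prod_i\mu_i^N$ everywhere, and $\Pi=e^h\prod_i\mu_i^N$ on $\mathcal G=\{\|Y\|<\rho_{-1/2}\}$. Put
$$\langle\,\cdot\,\rangle_\beta=\frac{\mathrm E_\beta[\,\cdot\ e^{\beta h}]}{\mathrm E_\beta e^{\beta h}}.$$

**Lemma 4:** *For $\beta=1,2$ and all parameters in $\mathcal O$, the weighted law of $Y$ satisfies the hypothesis of (F3), and $\langle(1+\|Y\|^2)1_{\mathcal G^c}\rangle_\beta\le Ce^{-T/C}$.*

Define three functions on $\mathcal O$:
$$f_1=\log\mathrm E_1e^h,\qquad f_2=\frac12\log\mathrm E_2e^{2h}+\frac12\sum_i\log\Big(1-\frac c{x_i^2}\Big),\qquad f_3=\log\frac{P_3}{\prod_i\mu_i^N}.$$
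By Lemma 4, the event $\mathcal G^c$ makes an exponentially small relative contribution to the expectations giving $p$, $P_1$ and $P_2$ in Lemmas 1 and 2. Thus, on $\Omega$,

$$p=p_0e^{f_1}\prod_i\mu_i^N\,\big(1+O(e^{-T/C})\big),\qquad p_a=p_0e^{f_a}\prod_i\mu_i^N\,\big(1+O(e^{-T/C})\big). \tag{10}$$

This proves positivity and the first bound of the theorem. The remaining steps establish that, on $\mathcal O$ and for $a=2,3$,

$$\Big|\frac{\partial(f_1-f_a)}{\partial s_i}\Big|\le\frac{Ck^{a-1}}{Ts_i^3},\qquad \Big|\frac{\partial(f_1-f_a)}{\partial\tau_l}\Big|\le\frac{Cqk^{a-2}}T. \tag{11}$$

**Step b).** Fix a point of $\mathcal O$. Put
$$G(s)=\chi(\tilde Y)(s-\tilde Y)^{-1},\qquad \bar G=\langle G\rangle_\beta.$$
These functions are analytic in $s$ and bounded by $C$ on $|s|\ge\rho_{-1/8}$. By (F1), $G(s)$ is also $C$-Lipschitz in $Y$ there. We denote its four blocks by $G_{11},G_{12},G_{21},G_{22}$.

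For an analytic function $\Phi$, define
$$\mathcal L_u\Phi(s)=\frac12\left[\frac{\Phi(s)-\Phi(u)}{u-s}+\frac{\Phi(s)-\Phi(-u)}{-u-s}\right],$$
extended by continuity to $u=\pm s$. On $\mathcal G$, the off-diagonal part of $G(u)$ is $\tilde Y(u^2-\tilde Y^2)^{-1}=\frac12(G(u)+G(-u))$. By the resolvent identity, its product with $G(s)$ is $\mathcal L_uG(s)$.

Let $\|\cdot\|_\infty$ denote the supremum of the norm over $|s|\ge\rho_0$. Since $s_i>\rho_1$, the maximum principle gives

$$\|\mathcal L_{s_i}\Phi\|_\infty\le C\|\Phi\|_\infty. \tag{12}$$

Let $\Xi$ be an independent noise matrix of the same type as $Z$, and let $\partial_\Xi$ be the derivative in direction $\Xi$. Gaussian integration by parts gives
$$\big\langle(\tilde Y-\tilde M)G\big\rangle_\beta=\Big\langle\mathrm E_\Xi\big[\tilde\Xi\,(\partial_\Xi G+\beta G\,\partial_\Xi h)\big]\Big\rangle_\beta.$$
On $\mathcal G$ we have
$$\tilde YG=sG-I,\qquad \partial_\Xi G=G\tilde\Xi G,\qquad \partial_\Xi h=-\sum_i\operatorname{tr}\big(G(s_i)\tilde\Xi\big).$$
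Computing the second moments of $\Xi$ then yields
$$\mathrm E_\Xi[\tilde\Xi G\tilde\Xi]\,G=\Sigma G+\frac{2-\beta}T\mathcal L_sG,\qquad \beta\,\mathrm E_\Xi[\tilde\Xi\,\partial_\Xi h]\,G=-\frac2T\sum_i\mathcal L_{s_i}G,$$
where $\Sigma=T^{-1}\operatorname{diag}\big((\operatorname{tr}G_{22})I,(\operatorname{tr}G_{11})I\big)$. The second expression is the same for both values of $\beta$. This is the reason for squaring $\Pi$ in the complex case.

Off $\mathcal G$, the integrands are bounded by a fixed power of $T$ times $C(1+\|Y\|)$. Lemma 4 therefore gives, uniformly for $|s|\ge\rho_0$,

$$\big\langle(s-\tilde M-\Sigma)G\big\rangle_\beta=I+\frac{2-\beta}T\mathcal L_s\bar G-\frac2T\sum_i\mathcal L_{s_i}\bar G+O(e^{-T/C}). \tag{13}$$

Put $g_0=s/(x+1)$ and write
$$T^{-1}\operatorname{tr}G_{22}=g_0+\sigma+\zeta,$$
where $\sigma=\sigma(s)$ is non-random and $\langle\zeta\rangle_\beta=0$. We have the exact identity $\operatorname{tr}G_{22}-\operatorname{tr}G_{11}=(T-n)/s$, and also $s-g_0=(x+c)/s$. Hence
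$$s-\tilde M-\Sigma=G_0^{-1}-(\sigma+\zeta)I,\qquad G_0=\begin{pmatrix}\frac{x+c}sI&-M\\-M'&\frac{x+1}sI\end{pmatrix}^{-1}.$$
By (8) and (9), $\|G_0\|_\infty\le C$.

Any sum of distinct diagonal entries of $G/T$ is $CT^{-1/2}$-Lipschitz in $Y$, so by (F3) its variance is $O(T^{-2})$. In particular, $\langle\zeta G\rangle_\beta=O(1/T)$. Multiplying (13) by $G_0$, we get

$$\bar G-G_0=G_0\Big[\sigma\bar G-\frac2T\sum_i\mathcal L_{s_i}\bar G\Big]+O(1/T). \tag{14}$$

One entry of this equation is needed more accurately. The last $T-q-k$ columns of $Y$ are exchangeable, so the last $T-q-k$ diagonal entries of $\bar G$ have a common value $g$. For the same reason, the last diagonal entry of $\langle\zeta G\rangle_\beta$ is the covariance of $\zeta$ with the average of those entries of $G$. It is therefore $O(T^{-2})$. The last row of $G_0$ has the single non-zero entry $g_0$, and so (13) gives
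$$g-g_0=g_0\Big[\sigma g+\frac{2-\beta}T\mathcal L_sg-\frac2T\sum_i\mathcal L_{s_i}g\Big]+O(T^{-2}).$$
By the definition of $\sigma$,

$$\sigma=g-g_0+\frac1T\Big[\sum_{l\le k}(\bar G_{22})_{ll}-(k+q)g\Big]. \tag{15}$$

Combining the last two equations, we obtain

$$T\sigma(1-g_0g)=\sum_{l\le k}(\bar G_{22})_{ll}-(k+q)g-2g_0\sum_i\mathcal L_{s_i}g+(2-\beta)g_0\mathcal L_sg+O(1/T). \tag{16}$$

**Step c).** Direct calculation, using $sg_0=1+c/x$, gives

$$1-g_0^2=\frac{x^2-c}{x(x+1)},\qquad \big((G_0)_{22}\big)_{ll}=\frac{g_0x}{x-\tau_l^2},\qquad \mathcal L_ug_0(s)=\frac c{x(s)x(u)-c}. \tag{17}$$

In particular, $|1-g_0^2|\ge1/C$ for $|s|\ge\rho_0$.

The right side of (16) is $O(k)$, and (15) gives $g=g_0+\sigma+O(k/T)$. Hence
$$|\sigma|\,|1-g_0^2-g_0\sigma|\le Ck/T.$$
When $k/T$ is small, this prevents $|\sigma|$ from taking a certain small constant value. The region $|s|\ge\rho_0$ is connected and $\sigma$ vanishes at infinity, so $|\sigma|$ stays below that value. The same inequality and (14) now give

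$$\|\sigma\|_\infty+\|\bar G-G_0\|_\infty\le Ck/T. \tag{18}$$

Substitute (18) into (16). Use (12) for the terms $\mathcal L_{s_i}g$ and Cauchy's estimate for $\mathcal L_sg$. Since $2g_0/(1-g_0^2)=x^{-1}dx/ds$, we find for $|s|\ge\rho_{1/2}$ that

$$2T\sigma=\frac1x\frac{dx}{ds}\left[\sum_l\frac{\tau_l^2}{x-\tau_l^2}-q-\sum_j\frac{2c}{xx_j-c}+\frac{(2-\beta)c}{x^2-c}\right]+O\Big(\frac{k^2}T\Big). \tag{19}$$

We next compare the real and complex solutions directly, which gains a factor of $k$. Indicate $\beta$ by a superscript, and put $\Delta=\|\bar G^{(1)}-\bar G^{(2)}\|_\infty$. Subtracting the two versions of (16), and using (12) and (18), gives

$$T(\sigma^{(1)}-\sigma^{(2)})(1-g_0g^{(1)})=g_0\mathcal L_sg^{(1)}+O(k\Delta+1/T). \tag{20}$$

The first term on the right is bounded, so $\|\sigma^{(1)}-\sigma^{(2)}\|_\infty\le C(1+k\Delta)/T$. Subtracting the two versions of (14) then gives $\Delta\le C(1+k\Delta)/T$. Since $k/T$ is small,

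$$\Delta\le C/T. \tag{21}$$

Returning to (20), and using (17) and (18), we conclude for $|s|\ge\rho_{1/2}$ that

$$2T(\sigma^{(1)}-\sigma^{(2)})=\frac12\frac d{ds}\log\Big(1-\frac c{x^2}\Big)+O\Big(\frac kT\Big). \tag{22}$$

**Step d).** Let $\varphi_\beta=\beta^{-1}\log\mathrm E_\beta e^{\beta h}$. Differentiation under the expectation and Lemma 4 give
$$\frac{\partial\varphi_\beta}{\partial\tau_l}=-\sum_i\big[(\bar G_{12})_{ll}+(\bar G_{21})_{ll}\big](s_i)+O(e^{-T/C}).$$
With $G_0$ in place of $\bar G$, the main term equals $-\sum_i2\tau_l/(x_i-\tau_l^2)=\partial f_3/\partial\tau_l$. The second bound in (11) thus follows from (18) for $a=3$ and from (21) for $a=2$.

For the first bound, put
$$\Psi_\beta(s)=\Big\langle\sum_j\frac{2\chi(y_j)y_j^2}{s(s^2-y_j^2)}\Big\rangle_\beta.$$
Since $|\partial_s\ell(s,y)|\le Cy^2/s^3$, Lemma 4 gives
$$\frac{\partial\varphi_\beta}{\partial s_i}=\Psi_\beta(s_i)+O(s_i^{-3}e^{-T/C}),\qquad \Psi_\beta=2T(g_0+\sigma^{(\beta)})-\frac{2(T-q)}s+O(e^{-T/C}).$$
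Let $\Psi^*$ be $2Tg_0-2(T-q)/s$ plus the main term of (19) with $\beta=1$. Using (8), one checks that
$$\frac d{ds}\log\frac{e^{n/x}x^{N+q}}{(1+\min(c,1)/x)^\nu s^{2N}}=2Tg_0-\frac{2(T-q)}s.$$
Since $\omega(x)=x^N\prod_l(1-\tau_l^2/x)$, differentiation of (6) now gives $\partial f_3/\partial s_i=\Psi^*(s_i)$.

The functions $\Psi_\beta$, $\Psi^*$ and $\frac d{ds}\log(1-c/x^2)$ all vanish to order at least three at infinity. For $\Psi^*$ this holds because it is odd and its coefficient of $1/s$ is $2T-2(T-q)-2q=0$. Apply the maximum principle on $|s|\ge\rho_{1/2}$ to
$$s^3(\Psi_1-\Psi^*)\qquad\text{and}\qquad s^3\Big(\Psi_1-\Psi_2-\frac12\frac d{ds}\log\big(1-c/x^2\big)\Big).$$
By (19) and (22) on the boundary circle, these functions are bounded by $Ck^2/T$ and $Ck/T$, respectively. This completes the proof of (11).

Finally, replace every $s_i$ by $s_i+t$ and let $t\to\infty$. Then $f_1$ and $f_2$ tend to zero by dominated convergence, and $f_3$ tends to zero by (6). Integrating (11) along this ray gives $|f_1-f_a|\le Cqk^{a-1}/T$. Together with (10), this proves the theorem. □

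### 4.3 Proof of Theorem 1

We first show that

$$\Pr(W\notin\Omega_0)\le Ce^{-T/C}. \tag{23}$$

Apply Lemma 3 with $A=S$, $\theta_i=\sqrt{d_i}$, $Z=\varepsilon/\sqrt T$ and a small $\eta$ depending only on $\kappa$. The counting rule at $\rho_1$ and $\rho_{-1/2}$ gives
$$\sqrt{\mu_q}>\rho_1,\qquad \sqrt{\mu_{q+1}}<\rho_{-1/2}.$$
Consequently $\|\hat S-S\|\le\|Z\|+\sqrt{\mu_{q+1}}<2\rho_1$. It remains to bound $r_1$.

On the circle $|s|=\rho_0$ we have $|x-d_i|\ge(1+d_i)/C$. For $i>q$ this follows from (8). For $i\le q$ it follows from
$$s^2-m(d_i)=(x-d_i)\Big(1-\frac c{xd_i}\Big).$$
Put $\Upsilon=\operatorname{diag}(I+\Theta,I+\Theta)$. By (9), $\|\Upsilon K_0^{-1}\|\le C$ on the circle, and therefore $\|\Upsilon(K^{-1}-K_0^{-1})\Upsilon\|\le C\eta$.

The integral of $K^{-1}/(2\pi\mathrm i)$ over the circle is $\operatorname{diag}(I-RR',I-QQ')$, where $R=U'\hat U$ and $Q=V'\hat V$. Outside the circle, the block (9) behaves as $I/s$ at infinity. It has poles only when $i\le q$, at $\pm\sqrt{m(d_i)}$, with residues

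$$\tfrac12\,(R_i^0,\pm Q_i^0)'(R_i^0,\pm Q_i^0). \tag{24}$$

The integral of $K_0^{-1}/(2\pi\mathrm i)$ is thus $\operatorname{diag}(B^{R},B^{Q})$, where $B^R$ and $B^Q$ are diagonal. Their entries equal one for $i>q$, and for $i\le q$ they are
$$B^R_{ii}=1-(R_i^0)^2=\frac{c(d_i+1)}{d_i(d_i+c)},\qquad B^Q_{ii}=1-(Q_i^0)^2=\frac{d_i+c}{d_i(d_i+1)}.$$
All these entries are at least $1/(C(1+d_i))$. Hence $I-RR'\le(1+C\eta)B^R$ and $I-QQ'\le(1+C\eta)B^Q$. For small $\eta$ it follows that
$$r_1=\|(I-RR')^{1/2}\Theta(I-QQ')^{1/2}\|^2\le(1+C\eta)^2\max(c/d_q,\ d_{q+1})<d_*-\kappa.$$
This proves (23).

Normalizing a non-negative function at most doubles its $L^1$ distance from a probability density. So (23) and Theorem 2 prove statement i). They also show that all three laws $\mathbb P_a$ are well defined.

For ii) and iii) we show that $f_a-f_1$, although possibly large, is nearly constant under $\mathbb P$. Let $\mathcal E$ be the set of $Z$ for which $W\in\Omega_0$ and $\sqrt{\mu_{q+1}}<\rho_{-1/2}$. The proof of Lemma 1 shows that, given $W$, the remaining singular values are distributed as those of $Y$ weighted by $\Pi1_{\{y_1^2<\mu_q\}}$. Lemma 4 therefore gives

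$$\Pr(\mathcal E\mid W)\ge1/2\quad\text{on }\Omega_0. \tag{25}$$

Write $\mathcal X=\tilde S+\tilde Z$. On $\mathcal E$ we have $\|Z\|\le3\rho_1$ and $\chi(\mathcal X)=\operatorname{diag}(I-\hat U\hat U',I-\hat V\hat V')$. The numbers $\tau_l=\sqrt{r_l}$ are then the largest singular values of the upper right block of
$$\chi(\mathcal X)\tilde S\chi(\mathcal X)=\mathcal X\chi(\mathcal X)^2-\chi(\mathcal X)\tilde Z\chi(\mathcal X).$$
By (F1), the right side is $C$-Lipschitz in $Z\in\mathcal E$, however large $S$ is. The same is then true of $(s_1,\dots,s_q,\tau_1,\dots,\tau_k)$.

The set $\mathcal O$ is convex, so (11) shows that $f_a-f_1$ is $\lambda$-Lipschitz as a function of $Z\in\mathcal E$, with
$$\lambda=Ck^{a-1}\sqrt q\,/\,T.$$
Extend it to a real $\lambda$-Lipschitz function $f$ on all matrices, and put $\bar f=\mathrm Ef$. We may assume $\lambda\le\sqrt T$, since otherwise the claimed bound is trivial. By (25), the Cauchy–Schwarz inequality, Jensen's inequality and (F2),
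$$\int_{\Omega_0}p\,\big|e^{f_a-f_1-\bar f}-1\big|\le2\,\mathrm E\big|e^{f-\bar f}-1\big|\le2\big(e^{2\lambda^2/T}-1\big)^{1/2}\le\frac{C\lambda}{\sqrt T}.$$
Together with (10) and (23), this yields
$$\int\big|e^{-\bar f}p_a1_{\Omega_0}-p\big|\le\frac{C\lambda}{\sqrt T}+Ce^{-T/C}.$$
Normalizing proves ii) and iii). □

### 4.4 Proof of Corollaries 1 and 2 and Proposition 1

The functions $p$ and $p_a$, and the sets $\Omega$ and $\Omega_0$, are invariant under orthogonal transformations of $\hat U$ that fix $L$ and of $\hat V$ that fix $F$. They therefore depend only on $(Q,R,\mu)$. The conditional law of $W$ given this triple is thus the same as under the reference measure. Under the uniform measures, $Q$ and $R$ have densities $b_T$ and $b_n$ (Eaton (1989), Chapter 7). This proves Corollary 1. Proposition 1 follows by applying Theorem 1 conditionally on $(F,\xi)$.

For Corollary 2, choose $\kappa$ and $d_*$ so that Assumptions 2 and 3 hold for large $T$. Write $w=(Q,R,\mu)$. By Theorem 2 and Corollary 1, on a fixed neighborhood of $w_0$ the density of $w$ is proportional to

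$$\alpha(w)\,e^{-T\mathcal I(w)}\big(1+O(1/T)\big), \tag{26}$$

where $\alpha>0$ and $\mathcal I$ are smooth functions of $(w,c,D)$.

The gradient of $\mathcal I$ vanishes at $w_0$. For the off-diagonal entries, this follows from invariance under simultaneous sign changes of a factor and its estimate. For the diagonal entries and $\mu_i$, the three conditions reduce to
$$(d_i+c)R_i^0=\sqrt{d_im(d_i)}\,Q_i^0,\qquad (d_i+1)Q_i^0=\sqrt{d_im(d_i)}\,R_i^0,$$
$$\sqrt{d_im(d_i)}\,Q_i^0R_i^0=d_i-c/d_i,$$
all of which hold.

Apply Lemma 3 with small $\eta$. By the counting rule, a small circle around $\sqrt{m(d_i)}$ encloses only the singular value $\sqrt{\mu_i}$. The integral of $K^{-1}/(2\pi\mathrm i)$ over it is $\frac12v_iv_i'$, where $v_i$ stacks the $i$-th columns of $R$ and $Q$. Comparison with (24) shows that $w$ lies in any fixed neighborhood of $w_0$, except with exponentially small probability.

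On this event, $v_iv_i'=2\,\mathcal U'\chi_i(\mathcal X)\mathcal U$ for a fixed Lipschitz cutoff $\chi_i$, and $Q_{ii}$ is bounded away from zero. So $w$ is a Lipschitz function of $Z$ there, uniformly in $T$. By Lipschitz extension and (F2), $\sqrt T(w-w_T)$ is tight for some non-random $w_T$, and $w_T-w_0\to0$.

By (26), on every fixed ball the density of $u=\sqrt T(w-w_T)$ is proportional to
$$\exp\{-e_T'u-u'Ju/2+o(1)\},\qquad e_T=\sqrt T\,\nabla\mathcal I(w_T).$$
If $|e_T|\to\infty$ along a subsequence, each centered ball would have negligible mass compared with the ball of twice the radius. This contradicts tightness, so $e_T$ is bounded. Tightness then forces every limit of $\exp\{-e_T'u-u'Ju/2\}$ to be integrable. Hence the limit of $J$ is positive definite.

It follows that $\mathcal I-\mathcal I(w_0)$ is bounded below by a positive multiple of $|w-w_0|^2$ near $w_0$. Expanding $\mathcal I$ and $\alpha$ in (26) around $w_0$ now gives the $N(0,J^{-1})$ density with $L^1$ error $O(T^{-1/2})$. □

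## 5 Conclusion

We have found explicit formulae for the law of the principal components estimator in the spherical Gaussian factor model. The polynomial formula is exponentially accurate with proportionally many factors. The determinantal formula is accurate whenever $k=o(T)$, and for fixed $k$ even the elementary formula has error $O(T^{-3/2})$. None of them requires the estimated factors to have distinct or bounded strengths.

The results have limits. Like Onatski's (2006), they use i.i.d. Gaussian noise, so they do not contain the fixed-rank limit theorems known for other kinds of noise. Theorem 1 concerns components separated from the threshold by a fixed margin. It says nothing new about the estimates of factors below the threshold, which are the subject of part ii) of Onatski's theorem. We have not proved that the powers of $k$ in Theorems 1 and 2 are optimal.

## 6 Appendix

**Proof of Lemma 1:**

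Suppose first that $S=0$. The full matrices of singular vectors can be taken uniformly distributed, independent of each other and of the singular values. With $n_0=\min(n,T)$, the ordered squared singular values have density
$$\frac{\pi^{n_0/2}(T/2)^{nT/2}}{\prod_{j=0}^{n_0-1}\Gamma(\frac{n-j}2)\Gamma(\frac{T-j}2)}\prod_{i\le n_0}\mu_i^{(\nu-1)/2}e^{-T\mu_i/2}\prod_{i<j\le n_0}|\mu_i-\mu_j|$$
(Muirhead (1982), Section 3.2).

Write $X/\sqrt T=\hat S+\hat U_\perp Y\hat V_\perp'$, where $\hat U_\perp$ and $\hat V_\perp$ are orthonormal complements chosen as functions of $\hat U$ and $\hat V$. Divide the density above by the corresponding density for an $(n-q)\times(T-q)$ noise matrix, which has the same $\nu$. Relative to the reference measure for $W$ and the noise law for $Y$, the pair $(W,Y)$ then has density
$$\gamma\prod_{i\le q}\mu_i^{(\nu-1)/2}e^{-T\mu_i/2}\prod_{i<j\le q}(\mu_i-\mu_j)\ |\Pi|\,1_{\{y_1^2<\mu_q\}}.$$

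For general $S$, this is multiplied by the likelihood ratio
$$\exp\Big\{T\operatorname{tr}(S'\hat S)+T\operatorname{tr}(S_\perp'Y)-\frac T2\|S\|_F^2\Big\},\qquad S_\perp=\hat U_\perp'S\hat V_\perp.$$
The middle term shifts the mean of $Y$ to $S_\perp$ and contributes the factor $\exp(T\sum_lr_l/2)$. By orthogonal invariance, the singular values of $S_\perp+Z$ are distributed as those of $M+Z$. This proves the first formula, and identifies the conditional law of the remaining singular values given $W$.

Now repeat the calculation with an arbitrary set of $q$ singular triplets in place of the first $q$, and sum over all such sets. The sum runs over all ways of interleaving the $\mu_i$ with the $y_j^2$, so it removes the indicator. Exactly $\binom{\mathcal N}q$ of the sets have all their squared singular values above $z$. This gives the second formula. □

**Proof of Lemma 2:**

Let $\mathcal D$ be $1/(2\beta)$ times the Laplacian in the real coordinates of $Y$. For any polynomial $\Phi$ in these coordinates,
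$$\mathrm E_\beta\Phi(M+Z)=(e^{\mathcal D/T}\Phi)(M).$$
Put $\phi(z)=\prod_j(z-y_j^2)=\sum_j(-1)^je_jz^{N-j}$. By the Cauchy–Binet formula, $e_j$ is the sum of the squared moduli of the $j\times j$ minors of $Y$. Differentiating the minors gives
$$\mathcal De_j=(N-j+1)(N+\nu-j+1)e_{j-1}.$$
Since $\mathcal B_zz^j=j(j+\nu)z^{j-1}$, this says that $\mathcal D\phi(z)=-\mathcal B_z\phi(z)$.

At almost every $Y$, the singular values have orthonormal gradients. Therefore
$$\nabla\log\phi(z_a)\cdot\nabla\log\phi(z_b)=\sum_j\frac{4y_j^2}{(z_a-y_j^2)(z_b-y_j^2)}=-4\,\frac{z_a\partial_{z_a}-z_b\partial_{z_b}}{z_a-z_b}\log\big(\phi(z_a)\phi(z_b)\big).$$
For any number of variables $z_a$, the product rule now gives $\mathcal D\prod_a\phi(z_a)=-\mathcal A_\beta\prod_a\phi(z_a)$, where
$$\mathcal A_\beta=\sum_a\mathcal B_{z_a}+\frac4\beta\sum_{a<b}\frac{z_a\partial_{z_a}-z_b\partial_{z_b}}{z_a-z_b}.$$
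The operators $\mathcal D$ and $\mathcal A_\beta$ act on different variables and commute. Also, $\phi=\omega$ at $Y=M$. Hence
$$\mathrm E_\beta\prod_a\phi(z_a)=e^{-\mathcal A_\beta/T}\prod_a\omega(z_a).$$
For $\beta=1$ and $q$ variables, this is the first claim.

For $\beta=2$, take $2q$ variables and let $v=\prod_{a<b}(z_b-z_a)$. The polynomial $\sum_a\mathcal B_{z_a}v$ is antisymmetric and has lower degree than $v$, so it is zero. It follows that $\mathcal A_2=v^{-1}\circ\sum_a\mathcal B_{z_a}\circ v$. Since $v\prod_a\omega(z_a)=\det[z_a^b\,\omega(z_a)]$, with $b=0,\dots,2q-1$, we obtain
$$\mathrm E_2\prod_a\phi(z_a)=\det[\psi_b(z_a)]\,/\,v.$$
Letting $z_{2i-1}$ and $z_{2i}$ tend to $\mu_i$ gives the second claim. □

**Proof of Lemma 3:**

Let $\chi_0$ be a Lipschitz cutoff equal to one for $|y|\le\rho_{-1}$ and to zero for $|y|\ge\rho_{-7/8}$. Put $G^Z(s)=\chi_0(\tilde Z)(s-\tilde Z)^{-1}$. By invariance, $\mathrm EG^Z(s)$ is block diagonal with two scalar blocks.

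Let $k/T\to0$, which forces $T\to\infty$. By the Marčenko–Pastur theorem, the two scalars differ by $o(1)$ from $s/(x+c)$ and $s/(x+1)$. Moreover, $\|Z\|-(1+\sqrt c)\to0$ in probability. For both facts see Bai and Silverstein (2010), Chapters 3 and 5. By compactness, the convergence is uniform in $c$ and in $s$ on the annulus.

By (F2), $\|Z\|\le\rho_{-1}$ except with exponentially small probability. By (F1) and (F2), a bilinear form of $\mathcal U'G^Z(s)\mathcal U$ in fixed unit vectors deviates from its mean by more than $t$ with probability at most $4e^{-Tt^2/C}$.

Take a union bound over pairs from a $1/4$-net of the unit sphere of $\mathbb C^{2k}$, which has at most $9^{4k}$ points. Take it also over a grid of values of $s$ whose size depends only on $\eta$ and $\kappa$. This suffices because $G^Z$ is $C$-Lipschitz in $s$. For $k\le T/C_\eta$ we conclude that, with the stated probability,
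$$\Big\|\big(\mathcal U'(s-\tilde Z)^{-1}\mathcal U\big)^{-1}-\operatorname{diag}\Big(\frac{x+c}sI_k,\frac{x+1}sI_k\Big)\Big\|\le\eta$$
throughout the annulus.

Define $K(s)=(\mathcal U'(s-\tilde Z)^{-1}\mathcal U)^{-1}-\tilde\Theta$. The block of $s-\tilde A-\tilde Z$ on the orthogonal complement of the range of $\mathcal U$ does not involve $A$. It is invertible because $|s|>\|Z\|$, and it is positive definite for $s>0$. Its Schur complement is $K(s)$. Statement i) is now the block inversion formula, and statement ii) is the additivity of inertia. □

**Proof of Lemma 4:**

Put $\ell_*(y)=\sum_i\ell(s_i,y)$. This function is smooth and even, it vanishes at zero, and its first two derivatives are bounded by $Cq$. Since $h=\frac12\operatorname{tr}\ell_*(\tilde Y)$, the gradient $\nabla h$ is the upper right block of $\ell_*'(\tilde Y)$. Its operator norm is therefore at most $Cq$, and by (F1) it is $Cq$-Lipschitz.

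The weighted law has density proportional to $e^{-\mathcal V}$, where
$$\mathcal V=\frac{\beta T}2\|Y-M\|_F^2-\beta h.$$
For small $k/T$ we have $\nabla^2\mathcal V\ge T/2$. This proves the first claim.

For the second claim, consider two diffusions driven by the same standard Brownian motion $B_t$ in the real coordinates:
$$dY_t=\big[M-Y_t+T^{-1}\nabla h(Y_t)\big]dt+\sqrt{\tfrac2{\beta T}}\,dB_t,\qquad dY^0_t=[M-Y_t^0]\,dt+\sqrt{\tfrac2{\beta T}}\,dB_t.$$
Start both at $M+Z$. The second process is stationary. The first converges in distribution to the weighted law, because $\mathcal V$ is strongly convex. Their difference is
$$Y_t-Y_t^0=\frac1T\int_0^te^{u-t}\,\nabla h(Y_u)\,du,$$
which has operator norm at most $Cq/T$. Under the weighted law, $\|Y\|$ is therefore stochastically dominated by $\|M+Z\|+Cq/T$.

Since $\tau_l^2<d_*-\kappa$, the counting rule gives $\|M+Z\|<\rho_{-3/4}$ except with probability $Ce^{-T/C}$. For small $k/T$ this yields $\langle1_{\mathcal G^c}\rangle_\beta\le Ce^{-T/C}$. The same domination gives $\langle\|Y\|^4\rangle_\beta\le C$. The Cauchy–Schwarz inequality completes the proof. □

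## References

[1] Bai, J. (2003) "Inferential theory for factor models of large dimensions", Econometrica 71, 135–171.

[2] Bai, Z.D., and J.W. Silverstein (2010) Spectral analysis of large dimensional random matrices, second edition, Springer.

[3] Bakry, D., I. Gentil, and M. Ledoux (2014) Analysis and geometry of Markov diffusion operators, Springer.

[4] Bao, Z., X. Ding, and K. Wang (2021) "Singular vector and singular subspace distribution for the matrix denoising model", Annals of Statistics 49, 370–392.

[5] Bao, Z., X. Ding, J. Wang, and K. Wang (2022) "Statistical inference for principal components of spiked covariance matrices", Annals of Statistics 50, 1144–1169.

[6] Bao, Z., and D. Wang (2022) "Eigenvector distribution in the critical regime of BBP transition", Probability Theory and Related Fields 182, 399–479.

[7] Bao, Z., D. Wang, and Y. Zhu (2026) "Eigenvector distribution of random matrices under critical finite-rank deformations", arXiv:2605.30779.

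[8] Ben Arous, G., S. Mei, A. Montanari, and M. Nica (2019) "The landscape of the spiked tensor model", Communications on Pure and Applied Mathematics 72, 2282–2330.

[9] Benaych-Georges, F., and R.R. Nadakuditi (2012) "The singular values and vectors of low rank perturbations of large rectangular random matrices", Journal of Multivariate Analysis 111, 120–135.

[10] Bhatia, R. (1997) Matrix analysis, Springer.

[11] Biroli, G., and A. Guionnet (2020) "Large deviations for the largest eigenvalues and eigenvectors of spiked Gaussian random matrices", Electronic Communications in Probability 25; arXiv:1904.01820.

[12] Brézin, E., and S. Hikami (2000) "Characteristic polynomials of random matrices", Communications in Mathematical Physics 214, 111–135.

[13] Bubeck, S., J. Ding, R. Eldan, and M. Rácz (2016) "Testing for high-dimensional geometry in random graphs", Random Structures and Algorithms 49, 503–532.

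[14] Davidson, K.R., and S.J. Szarek (2001) "Local operator theory, random matrices and Banach spaces", in Handbook of the geometry of Banach spaces, Vol. I, North-Holland, 317–366.

[15] Desrosiers, P. (2009) "Duality in random matrix ensembles for all β", Nuclear Physics B 817, 224–251.

[16] Durbin, J. (1980) "Approximations for densities of sufficient estimators", Biometrika 67, 311–333.

[17] Eaton, M.L. (1989) Group invariance applications in statistics, Institute of Mathematical Statistics.

[18] Guionnet, A., and D. Shlyakhtenko (2009) "Free diffusions and matrix models with strictly convex interaction", Geometric and Functional Analysis 18, 1875–1916.

[19] Jiang, T., and D. Li (2015) "Approximation of rectangular beta-Laguerre ensembles and large deviations", Journal of Theoretical Probability 28, 804–847.

[20] Johansson, K. (1998) "On fluctuations of eigenvalues of random Hermitian matrices", Duke Mathematical Journal 91, 151–204.

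[21] Kuriki, S., and A. Takemura (2008) "Euler characteristic heuristic for approximating the distribution of the largest eigenvalue of an orthogonally invariant random matrix", Journal of Statistical Planning and Inference 138, 3357–3378.

[22] Muirhead, R.J. (1982) Aspects of multivariate statistical theory, Wiley.

[23] Onatski, A. (2006) "Asymptotic distribution of principal components estimator of large spherical factor models", manuscript, Columbia University.

[24] Onatski, A. (2012) "Asymptotics of the principal components estimator of large factor models with weakly influential factors", Journal of Econometrics 168, 244–258.

[25] Paul, D. (2007) "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model", Statistica Sinica 17, 1617–1642.

[26] Shmalo, Y. (2026) "Mesoscopic rectangular spikes under subspace local laws: outlier values and singular subspaces", arXiv:2608.19594.

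[27] Takayama, N., L. Jiu, S. Kuriki, and Y. Zhang (2020) "Computation of the expected Euler characteristic for the largest eigenvalue of a real non-central Wishart matrix", Journal of Multivariate Analysis 179, 104642.

[28] Wei, Y., J. Hu, and Z.D. Bai (2025) "Edgeworth corrections for the spiked eigenvalues of non-Gaussian sample covariance matrices with applications", arXiv:2507.09584.

[29] Xia, D. (2021) "Normal approximation and confidence region of singular subspaces", Electronic Journal of Statistics 15, 3798–3851.

[30] Xie, F., and Y. Zhang (2024) "Higher-order entrywise eigenvectors analysis of low-rank random matrices: bias correction, Edgeworth expansion, and bootstrap", arXiv:2401.15033.

[31] Yang, J., and I.M. Johnstone (2018) "Edgeworth correction for the largest eigenvalue in a spiked PCA model", Statistica Sinica 28, 2541–2564.
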